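# Parallel Support Vector Machines: The Worth of a Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a cascade of support vector machines (SVM) can generalize after a given number of passes. The data are $n$ independent examples, spread over the leaves of a tree of logarithmic depth. A node holds at most $M$ examples, and only the result of the root is fed back. We describe a Cascade with a leaky filter whose output combines polylogarithmically many SVMs. For separable data with constant margin and a sufficiently large polylogarithmic $M$, its test error after any fixed number $p$ of passes is at most $n^{-p/(p+1)}$, up to logarithmic factors. Once the margin is below a constant depending on $p$, no protocol with polylogarithmic messages on such a binary tree does better in the worst case. Among algorithms that see the inputs only through the kernel, the new Cascade is optimal for every larger $M$ as well. In particular, the error of a full SVM, about $1/n$, can be guaranteed in 1, 2, 3, 4 or 5 passes exactly when $M$ reaches about $n$, $n^{1/2}$, $n^{1/4}$, $n^{1/7}$ or $n^{1/12}$. With suitable polylogarithmic capacity and inverse margin, $\Theta(\sqrt{\log n/\log\log n})$ passes are necessary and sufficient for this error. This is the square root of the number of rounds used by distributed boosting.

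## 1 Introduction

The Cascade SVM of Graf, Cosatto, Bottou, Durdanovic and Vapnik [1] trains SVMs on small blocks of data, merges their support vectors along a binary tree, and feeds the result back to the leaves. Its authors proved that repeated passes reach the global optimum. Its practical appeal rests on an observation they did not prove: one pass, or a few, generalizes about as well as an SVM trained on all the data. We ask what accuracy $p$ passes can guarantee when the filter is designed as well as possible.

A sequential learner has no difficulty here. On data with margin $1/\sqrt d$, one sweep of the Perceptron stores at most $d$ examples and can be converted into a classifier with error about $d/n$ [2]. In a shallow tree, however, an example is tested by only a few classifiers on its way up. Most examples are discarded before the classifiers that need them exist.

One approach to learning with small messages is distributed boosting [3][4]. With $M$ examples per message it reaches error about $d/n$ in order $\log n/\log M$ rounds. For data split adversarially between two parties, Kane, Livni, Moran and Yehudayoff [5] show that this trade-off is essentially optimal. With polylogarithmic messages and a constant number of rounds, these methods guarantee only inverse polylogarithmic error. Dagan and Feldman [6] prove that non-interactive learning of large-margin classifiers is hard when few bits are extracted from each example, whereas our nodes can forward whole examples. Mergeable summaries [7] and hypothesis testing on trees [8] use the same topology for other tasks.

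We show that independent data on a tree admit a much better trade-off, and we find it up to logarithmic factors. Theorem 4 gives the algorithm, for every bounded kernel and also for non-separable data. Theorem 5 gives a matching lower bound on separable data for algorithms that use the inputs only through the kernel. Theorem 6 gives a slightly weaker bound for arbitrary messages. Section 4 collects the resulting rates.

Filtering examples through earlier classifiers is an idea from boosting [9], and combining classifiers through a finite state is related to boosting with branching programs [10]. The proof of Theorem 6 adapts the information arguments used for pointer chasing and round elimination [11][12].

## 2 The Leaky Cascade

We keep the binary architecture of [1] and train an ordinary SVM at each node, but we make three changes:

- An example that is not needed at present is thinned out gradually, and a misclassified example is protected for the next few layers.
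- The feedback contains a sample of the surviving examples as well as classifiers.
- The output combines SVMs from all layers.

### 2.1 Notation (2-class, bounded capacity)

Let $K(x,x')=\langle\phi(x),\phi(x')\rangle$ with $\|\phi(x)\|\le1$. Any threshold is absorbed in the kernel. The $n$ training examples $(x,y)$, $y=\pm1$, are drawn independently from a distribution $D$. For $d\ge1$, we call $D$ *$(d,\eta)$-separable* if some $w^*$ satisfies

$$\|w^*\|^2\le d,\qquad \mathbb E\,\big(1-y\langle w^*,\phi(x)\rangle\big)_+\le\eta ,$$

and *$d$-separable* if $\eta=0$. The error of a classifier $h$ is $D(h(x)\ne y)$. Logarithms are to base 2, $C$ denotes sufficiently large absolute constants, and $\tilde O$ hides powers of $\log n$. We assume $1\le p\le\log n$.

**Definition 1.** A *kernel cascade* with $p$ passes, $\Delta$ layers and capacity $M$ is a rooted tree with at most $\Delta$ nodes on each path from a leaf to the root. The examples are stored at the leaves, in positions independent of their values. Each pass visits the nodes from the leaves upward.

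i) A node selects at most $M$ examples to hold. It may take them from its own block, from those its children hold in this pass, and from those it or the root held in an earlier pass. It then evaluates $K$ on all pairs that it holds.

ii) The selection may depend on random bits, on all labels, and on all kernel values computed so far anywhere in the tree.

iii) The final classifier uses this information and the kernel values between the test point and the examples held by the root in the last pass.

The Cascade of [1] is an instance. Our algorithm uses only local information, so the freedom in ii) serves to strengthen the lower bound.

**Definition 2.** Let $T=p(p+1)/2$ and $\rho,m\ge1$. Put $N_1(\rho,m)=m\rho^2$. For $p\ge2$, let $N_p(\rho,m)$ be the smallest of the first $\min(3,p-1)$ of the numbers

$$m^{T-1}\rho^{\,p+1},\qquad m^{T-2}\rho^{\,2p-1},\qquad m^{T-3}\rho^{\,3p-4}.\tag{1}$$

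Let $\rho_p(n,m)$ be the smallest $\rho\ge1$ with $N_p(\rho,m)\ge n$.

The optimal error will turn out to be about $\rho_p(n,M)/n$. The upper and the lower bound both lead to the following recursion.

**Theorem 1:** Start from the pair $(\rho,\rho)$ and make $p$ moves, each of the form

$$\text{I}:\ (U,V)\mapsto(mUV,\ U)\qquad\text{or}\qquad\text{II}:\ (U,V)\mapsto(m^2UV,\ mV).$$

The smallest possible final value of $U$ is $N_p(\rho,m)$.

Proof: Let $e=\log\rho$ and $\mu=\log m$. In logarithms the moves send $(u,v)$ to $(u+v+\mu,u)$ and to $(u+v+2\mu,v+\mu)$. Both are monotone, and I is best as the first move and as the last. This settles $p\le2$.

Consider the last move I that is neither first nor last. Suppose it is applied to $(u,v)$ and followed by $j$ moves II and the final I. Replacing it by II changes the result by $\mu-(j+1)(u-v-\mu)$, which is at most 0 if $u-v\ge2\mu$.

A move from $(u,v)$ produces a pair whose coordinates differ by $v+\mu$ (move I) or $u+\mu$ (move II). Also $u\ge\mu$ after one move and $v\ge\mu$ after two. The difference is therefore at least $2\mu$, except possibly after the first move or after two initial moves I. Hence some optimal sequence is $\text{I}^k\,\text{II}^{p-k-1}\,\text{I}$ with $1\le k\le\min(3,p-1)$.

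For $k=1,2,3$ the first $k$ moves give $(2e+\mu,e)$, $(3e+2\mu,2e+\mu)$ and $(5e+4\mu,3e+2\mu)$. The remaining $s=p-k$ moves turn $(u,v)$ into the value $u+sv+\mu(s(s+3)/2-1)$. Substitution gives (1). ∎

### 2.2 Filtering and merging

Fix integers $\mu\ge0$ and $1\le f\le L$. The tree has $2^L$ leaves in layer 0, and its root is in layer $L$. In each pass every inner node $v$ trains an SVM $h_v$. This is the minimum-norm minimizer of the total hinge loss subject to $\|w\|^2\le d$, and it is represented by its training set.

**Counters.** To an input $x$ and each label $\sigma$ we attach three integers: a *rate* $q_\sigma$, a *credit* $F_\sigma$, and the *previous rate* $g_\sigma$. All start at 0, and the rates are reset to 0 at the start of each pass. When $x$ climbs to a node $v$, two updates are made:

$$\begin{aligned}
&\text{(a)}\quad q_\sigma\leftarrow\min(q_\sigma+1,\ F_\sigma+\mu+1,\ f)&&\text{for both labels }\sigma,\\
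&\text{(b)}\quad F_\sigma\leftarrow\max(F_\sigma,\ q_\sigma,\ g_\sigma)&&\text{for }\sigma=-h_v(x).
\end{aligned}$$

The label in (b) is said to be *contradicted*. Step (a) raises a rate by 1 or leaves it unchanged, and in the second case the label *stalls*. The counters are defined for every $x$ and every path from a leaf $\ell$ to the root, whether or not $x$ is a training example. We write $q_{\ell,\sigma}$ and $F_{\ell,\sigma}$ when the path matters.

**Filter.** An example $(x,y)$ is discarded with probability $1/2$ whenever $y$ stalls, and is kept otherwise. It thus survives step (a) of layer $t$ with probability $2^{q_y-t}$.

**Feedback.** Let $k=\lceil6\log n\rceil$. In each pass $5k$ leaves are chosen independently and uniformly. The SVMs on their paths are carried to the root and fed back. For the next pass, $F_\sigma(x)$ and $g_\sigma(x)$ are the $k$-th largest of the $5k$ final values of $F_{\ell,\sigma}(x)$ and of $q_{\ell,\sigma}(x)$, respectively. Every leaf can compute these from the feedback.

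**Training sets.** For each pass $i$ and layer $t\ge1$, each leaf sets aside two batches of examples. Their sizes are independent Poisson variables of mean 1.

- The *direct* batch climbs through the filter in pass $i$. Its survivors train the node that they reach in layer $t$.
- The *early* batch, used when $i\ge2$, climbs through the whole of pass $i-1$. Its survivors are fed back and join the training set of every node of layer $t$ in pass $i$.

A batch is used for nothing else.

**Output.** After the feedback of pass $p$, the point $x$ receives the label with the smaller credit. Ties are broken arbitrarily.

### 2.3 Formal proof of generalization

We show that at every point one of the two credits becomes large, while the credit of the true label is rarely large. The first statement is deterministic.

**Theorem 2:** Let $e\ge1$ be an integer with $N_p(2^e,2^\mu)>2^L$. Whatever the SVMs predict, after $p$ passes every $x$ has

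$$\max(F_+,F_-)\ge\min(f,\ L-e+1).$$

Proof: Each of the four numbers set by the feedback is strictly exceeded on fewer than $k$ of the $5k$ paths. So on one of these paths all four final values are at most the new ones. The updates are monotone in the counters. It therefore suffices to treat a single sequence of $pL$ predictions, with $g_\sigma\leftarrow q_\sigma$ between passes. Truncation at $f$ commutes with the updates, so we also remove $f$ from (a).

Suppose $\sigma$ stalls at layer $t$. Just before this, $q_\sigma=F_\sigma+\mu+1$ and $q_\sigma\le t-1$. Writing a superscript 0 for values at the start of the pass, we get

$$F^0_\sigma\le t-\mu-2.\tag{2}$$

Moreover, $\sigma$ was not contradicted in layers $t-\mu-1,\dots,t-1$, since that would give $F_\sigma\ge q_\sigma-\mu$. Hence $-\sigma$ was contradicted at layer $t-1$ and cannot stall in layers $t,\dots,t+\mu$. So stalls of opposite labels are separated by at least $\mu$ intermediate layers.

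At a boundary between passes, call a pair $(u,v)$ of positive integers *admissible* if, for one of the two ways of naming the labels $A$ and $B$,

$$F_A\le L-u,\qquad g_B\le L-v .$$

Assume that both final credits are at most $L-e$. The label contradicted last has $g\le F$, so $(e,e)$ is admissible after pass $p$. We now work backward.

Let $(u,v)$ be admissible after some pass. Then $B$ stalls at least $v$ times in this pass. Let $t^*$ be its last stall, $z$ the number of stalls of $A$ before $t^*$, and $t_0$ the first stall of either label. As $A$ is contradicted at layer $t^*-1$,

$$L-u\ \ge\ \max(t^*-1-z,\ g_A^0).\tag{3}$$

The layers $t_0,\dots,L$ include the stalls of $B$, these $z$ stalls of $A$, and the $L-t^*$ layers after $t^*$. By (3) they number at least $u+v-1$, so $t_0\le L-u-v+2$.

Case 1: $B$ stalls at $t_0$. By (2), $F_B^0\le L-(u+v+\mu)$. By (3), $g_A^0\le L-u$. So $(u+v+\mu,\,u)$ is admissible before the pass.

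Case 2: $A$ stalls at $t_0$. The first stall of $B$ is then immediately preceded by $\mu$ layers without stalls, which lie after $t_0$ and were not counted above. Thus $t_0\le L-u-v-\mu+2$, and (2) gives $F_A^0\le L-(u+v+2\mu)$. Also $B$ is contradicted at layer $t_0-1$, so its rate at its first stall exceeds $g_B^0+\mu$. Its final rate is at most $L-v$, whence $g_B^0\le L-(v+\mu)$. So $(u+v+2\mu,\,v+\mu)$ is admissible before the pass.

These are moves I and II in logarithmic form. Before the first pass the credits are 0, so an admissible pair has $u\le L$. Theorem 1 gives $N_p(2^e,2^\mu)\le2^L$, a contradiction. ∎

For a single node we use the margin bound of [13, Theorem 5], specialized to linear classifiers. With probability $1-\delta$ over $s\ge2$ independent examples, every $w$ with $\|w\|^2\le d$ has error at most

$$\frac Cs\Big(\#\{\text{examples with }y\langle w,\phi(x)\rangle\le\tfrac12\}+d\log^3s+\log\tfrac1\delta\Big).\tag{4}$$

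**Theorem 3:** Let $D$ be $(d,\eta)$-separable, with $2^f\le n$ and $2^f\eta\le d$. Train an SVM $h$ on a Poisson process with intensity $\nu\le2^{f+1}D$. With probability at least $1-n^{-4}$,

$$\nu(h(x)\ne y)\le\kappa:=Cd\log^3n .$$

Proof: Let $\lambda\le2n$ be the total mass of $\nu$. There is nothing to prove if $\lambda=O(\log n)$. Otherwise the sample size $s$ lies in $[\lambda/2,2\lambda]$, except with probability $n^{-5}$. Given $s$, the examples are independent with law $\nu/\lambda$.

The total hinge loss of $w^*$ has mean at most $s2^{f+1}\eta/\lambda\le4d$, and each term is at most $2d$. By the Chernoff bound it is $O(d\log n)$, except with probability $n^{-5}$. The SVM has no larger loss, so only $O(d\log n)$ examples have margin at most $1/2$. Apply (4) with $\delta=n^{-5}$ and multiply by $\lambda\le2s$. ∎

**Theorem 4:** Let $m\ge1$ and $c=Cp^2\log^6n$. For given $d$ and $\eta$, there is a binary kernel cascade with $p$ passes, at most $\log n$ layers and capacity $cdm$ with the following property. On every $(d,\eta)$-separable distribution, with probability at least $1-1/n$, its error is at most

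$$c\left(\eta+\frac{d\,\rho_p(n,m)}{n}\right).$$

Proof: We may assume that this bound is below 1. Give each leaf a block of $b=\lceil Cp\log n\rceil$ examples. Except with probability $n^{-3}$, these supply all the batches. Set

$$L=\lfloor\log(n/b)\rfloor,\qquad \mu=\lceil\log m\rceil,\qquad f=\min\big(L,\lfloor\log(d/\eta)\rfloor\big),$$

with $f=L$ if $\eta=0$. We analyze the algorithm with unlimited blocks and capacity. The actual algorithm gives up if a limit is exceeded.

*Training sets.* The batches for layer $t$ of pass $i$ have no influence on earlier SVMs or on the choice of paths. Condition on the earlier SVMs and on the paths chosen in earlier passes. By thinning and superposition, the training set of a node $v$ in this layer is a Poisson process with intensity

$$\nu_v=\Big(\operatorname*{avg}_{\ell\text{ below }v}2^{q_{\ell,y}(x)}+\operatorname*{avg}_{\text{all }\ell}2^{q'_{\ell,y}(x)}\Big)\,D .\tag{5}$$

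Here $q'$ denotes the final rates of the previous pass, and the second term is absent in pass 1. Since $\nu_v\le2^{f+1}D$, Theorem 3 applies. Except with probability $n^{-3}$, every SVM satisfies $\nu_v(h_v\ne y)\le\kappa$.

*Feedback.* Call $x$ *typical* for a pass if each of the four numbers set by its feedback is attained or exceeded on at least $1/40$ of all $2^L$ paths. For one of these numbers to fail, at least $k$ of the $5k$ chosen leaves must fall in a fixed set of density below $1/40$. This has probability at most $\binom{5k}{k}40^{-k}\le2^{-k}$. By Markov's inequality, except with probability $4n^{-5}$ per pass, the atypical points have mass at most $1/n$. As all counters are at most $\log n$, these points contribute at most 1 to each integral below.

*Credits.* Let $\Psi_i=\int2^{F_y(x)}dD$ at the start of pass $i$, so that $\Psi_1=1$. Let $\Psi_{p+1}$ be the same quantity at the end. After step (b) at a node $v$, put

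$$\Phi_v=\int\operatorname*{avg}_{\ell\text{ below }v}2^{F_{\ell,y}(x)}\,dD .$$

At a leaf, $\Phi_v=\Psi_i$. Step (b) changes the credit of $y$ only if $h_v(x)\neq y$, and it raises $2^{F_y}$ by at most $2^{q_y}+2^{g_y}$. In pass 1 the second term can be omitted. In later passes it is at most $40\operatorname{avg}_\ell2^{q'_{\ell,y}}$ at typical points. By (5), $\Phi_v$ exceeds the average over the two children by at most $40\kappa+1\le41\kappa$. Thus $\Phi_v\le\Psi_i+41\kappa L$ throughout pass $i$.

Credits do not decrease along any path. At a typical point, the increase of $2^{F_y}$ from one pass to the next is therefore at most 40 times its average increase over all paths. Hence $\Psi_{i+1}\le\Psi_i+40\cdot41\,\kappa L+1$. All $\Psi_i$ and $\Phi_v$ are consequently bounded by

$$\Phi:=Cpd\log^4n .$$

*Error.* Take $e=\max(1,\lceil\log\rho_p(n,m)\rceil)$. Then $N_p(2^e,2^\mu)\ge n>2^L$, so Theorem 2 applies. If $(x,y)$ is misclassified, then $F_y$ is the larger credit, and $F_y\ge\min(f,L-e+1)$. By Markov's inequality the error is at most $\Phi\,(2^{e-L}+2\eta/d)$. Since $2^e\le2\rho_p(n,m)$ and $2^L\ge n/(2b)$, this gives the stated bound.

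*Capacity.* Consider the batches with a given purpose (pass, layer, direct or early). Given the earlier SVMs, the number of their examples that survive step (a) at a node is Poisson. Its mean is at most $2^{\mu+1}\Phi$, because $q_y\le F_y+\mu+1$. Except with probability $n^{-2}$, all these counts are $O(m\Phi)$. A node holds its block if it is a leaf, $O(L)$ such sets of examples, and the training sets of at most $5kpL+1$ SVMs. The total is $O(p\log^2n\cdot m\Phi)\le cdm$.

The failure probabilities sum to less than $1/n$. ∎

The SVM enters this proof only through Theorem 3. If $D$ is realizable by a class of VC dimension $d$, any consistent learner for that class satisfies Theorem 3 with $\kappa=O(d\log n)$ [14]. The same filter then gives the bound of Theorem 4, with $\eta=0$, for every such class.

### 2.4 Interpretation of the leak

In the first pass, below the cap $f$, the filter is simple. A misclassified example is kept for the next $\mu+1$ layers, and otherwise it survives each layer with probability $1/2$. Each SVM contradicts one of the two labels, so at most one label stalls per layer. One of the two rates therefore reaches $L/2$, which is the source of the rate $n^{-1/2}$.

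The original filter has no such guarantee. Consider the hard-margin Cascade without threshold, with at least two blocks, each of size at least $2\log n$. Up to a common scale, let $y\phi(x)$ take the values

$$z_1=(1,0,0),\qquad z_2=(2,0,-1),\qquad z_\pm=(0,\pm1,\tfrac13).$$

The first two have probability $1/2-1/n$ each, and the others $1/n$ each. The vector $(2,0,3)$ separates them with constant margin.

With probability bounded away from zero, every block contains $z_1$, and $z_+$ and $z_-$ occur once each, in different blocks. The first layer then finds $(1,0,0)$ or $(1,\pm0.9,0.3)$ and discards every copy of $z_2$. The root finds $(1,0,3)$, which misclassifies $z_2$. The error after one pass is nearly $1/2$, for arbitrarily large $n$.

## 3 Limits of Distributed Learning

Both lower bounds use strings of nonnegative integers of length at most $2p+1$, with the kernel

$$K(x,x')=\frac{1+\text{length of the common prefix of }x\text{ and }x'}{2p+2}.$$

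Its features are the indicators of the prefixes, divided by $\sqrt{2p+2}$.

Fix a hidden string $\pi$ of length $r\le2p+1$, and put $\sigma_j=(-1)^j$. The *depth* of $x$ is the length of its common prefix with $\pi$. A string of depth $j$ gets the label $\sigma_j$. Give the empty prefix weight $\sqrt{2p+2}$, and give the prefix of $\pi$ of length $j\ge1$ weight $2\sigma_j\sqrt{2p+2}$. Then $y\langle w,\phi(x)\rangle=1$ for every string. So every distribution labeled in this way is $16(p+1)^2$-separable.

We say that the label $\sigma_j$ *owns* position $j$. Each class will follow $\pi$ at the positions it owns and choose the other symbols at random. The examples of one class then reveal which examples of the other class are worth keeping.

### 3.1 Passing examples

**Theorem 5:** Let $\rho\ge1$ be an integer, $m=12p^2\Delta M$, and $n\ge2N_p(\rho,m)$. For every kernel cascade with $p$ passes, $\Delta$ layers and capacity $M$, there is a $16(p+1)^2$-separable distribution, for the kernel above, on which its error is at least $\rho/(2n)$ with probability at least $3/4$.

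Proof: Take an optimal sequence of moves in Theorem 1. Build a list of integers from right to left, starting with $\rho,\rho$. When the list begins with $U,V$, move I prepends $mUV$. Move II prepends $mV$ and then $m^2UV$. Call the result $n_0,\dots,n_r$. Then

$$r\le2p+1,\qquad n_1\le n_0=N_p(\rho,m),\qquad n_{r-1}=n_r=\rho .$$

Put $k_j=n_{j-1}/n_{j+1}$ for $1\le j<r$, and $k_r=2M$. Read from left to right, the moves define indices $1=j_0<j_1<\dots<j_p=r$. For $j=j_{i-1}$ we have $k_j=mn_j$, and one of two cases holds:

- $j_i=j+1$;
- $j_i=j+2$ and $k_{j+1}=m$.

In particular all $k_j$ are integers.

*The distribution.* Draw $\pi_j$ uniformly from $[k_j]=\{1,\dots,k_j\}$ for $j<r$, and set $\pi_r=0$. An example has type $+$ with probability $n_0/n$ and type $-$ with probability $n_1/n$. Otherwise it is the empty string. An example of type $\sigma$ has length $r$. It carries $\pi_j$ at each position owned by $\sigma$, and an independent uniform *free* symbol from $[k_j]$ at every other position $j$. Its label equals its type.

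Let $S_j$ be the set of training examples of type $\sigma_j$ and depth at least $j$. Its mean size is $n_j$, and it is determined by the types, the free symbols and $\pi_1,\dots,\pi_{j-1}$. Kernel values within a type do not depend on $\pi$. For opposite types, the length of the common prefix is the smaller of the two depths.

*Blind runs.* For $j=j_{i-1}$, the *$j$-blind run* is the run with the same types, free symbols and random bits, but with $\pi_j$ replaced by 0. It does not depend on $\pi_j,\pi_{j+1},\dots$. Its kernel values differ from the true ones only on pairs in $S_j\times S_{j+1}$. Here the sets $S_j$ always refer to the true $\pi$.

Let $W$ be the set of examples held in this blind run, during any pass, by the root or by a node on a path from a leaf storing a member of $S_j$. Let $W_0\subseteq W$ be those held by the root. Then

$$\mathbb E|W|\le pM(1+\Delta n_j)\le2p\Delta Mn_j,\qquad |W_0|\le pM .$$

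An example belongs to $S_{j+1}$ only if its free symbol at position $j$ equals $\pi_j$, which is independent of $W$. So $W$ meets $S_{j+1}$ with probability at most $2p\Delta Mn_j/k_j=2p\Delta M/m$. Likewise, if $j_i=j+2$, then $W_0$ meets $S_{j+2}$ with probability at most $pM/k_{j+1}=pM/m$. With probability at least $1-3p^2\Delta M/m=3/4$, none of these events occurs for any $i$. Assume this from now on.

*Induction.* We claim that the root holds no member of $S_{j_i}$ in passes $1,\dots,i$. This is vacuous for $i=0$. Suppose it holds for $i-1$, and let $j=j_{i-1}$. No member of $S_j$ has been fed back, so through pass $i$ such a member can be held only on the path from its leaf to the root.

The true run and the $j$-blind run agree up to and including the first selection, by any node, of members of both $S_j$ and $S_{j+1}$. Such a selection within the first $i$ passes would put a member of $S_{j+1}$ in $W$. Hence the runs agree through pass $i$. The root has then held only members of $W_0$, which avoids $S_{j_i}$. This proves the claim.

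*The error.* The test point $\pi$ has label $\sigma_r$ and mass $\rho/n$. The points $(\pi_1,\dots,\pi_{r-1},a)$, $a\in[2M]$, have the opposite label and share a mass $\rho/n$ equally. The root holds at most $M$ examples in the last pass, and none equals $\pi$. For at least $M$ values of $a$, the corresponding point is not held by the root. It then has the same kernel values with the held examples as $\pi$ does, and receives the same prediction. The error is thus at least $\rho/(2n)$. Averaging over $\pi$ gives a fixed distribution. ∎

### 3.2 Passing arbitrary messages

A general protocol could transmit hashes or other encodings of many examples at once. We now allow this.

**Definition 3.** A *bit protocol* runs on a binary tree with at most $\Delta$ layers and one example per leaf. In each pass every node sends $M$ bits to its parent, and the $M$ bits produced by the root are broadcast to all nodes. Nodes have unlimited memory and computing power, and they share random bits. The classifier is any function of the broadcasts and the shared random bits.

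**Theorem 6:** Let $\rho\ge1$ be an integer, $m=\lceil Cp^4\Delta(M+\log n)\rceil$, and $n\ge2\rho^{\,p+1}m^{T+p-1}$. For every bit protocol with $p$ passes, there is a $16(p+1)^2$-separable distribution on inputs of $O(\log n)$ bits on which its error is at least $\rho/(10n)$ with probability at least $1/2$.

Proof: Write strings as $(a_1,b_1,\dots,a_p,b_p)$, with $a_i\in[k_i]$, $b_i\in[m]$ for $i<p$, and $b_p\in[n^2]$. Here

$$k_1=\rho m^p,\qquad k_i=\rho m^{p+2-i}\quad(i\ge2),\qquad\text{so that}\quad \prod_ik_i=\rho^pm^{T+p-1}.$$

*The distribution.* Alice has a table $\alpha$ that assigns a value of $b_i$ to every $(a_1,\dots,a_i)$. Bob has a table $\beta$ that assigns a value of $a_i$ to every $(b_1,\dots,b_{i-1})$. All entries are independent and uniform. The hidden string $\pi=(a_1^*,b_1^*,\dots,a_p^*,b_p^*)$ is the one that obeys both tables.

With probability $\rho\prod_ik_i/n$, an example has type $+$: its symbols $a_i$ are free and uniform, and its symbols $b_i$ follow $\alpha$. With probability $\rho m^{p-1}/n$ it has type $-$: its $b_i$ are free and its $a_i$ follow $\beta$. Otherwise it is the empty string. Label and type agree unless an example of type $-$ equals $\pi$. This happens in the training set with probability at most $1/n$, so we may run the protocol with types as labels.

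*Simulation.* The types, the free symbols and the shared random bits are public, and they form the start of a transcript. Let $A_i$ be the set of Alice's entries whose argument begins with $a_1^*,\dots,a_i^*$. Define $B_i$ for Bob in the same way from $b_1^*,\dots,b_i^*$. The sets $A_0$ and $B_0$ are the whole tables. Note that $a_i^*$ is an entry of $B_{i-1}$ and $b_i^*$ is an entry of $A_i$.

In pass $i$, an example of type $-$ is *private* if its first $i-2$ free symbols are $b_1^*,\dots,b_{i-2}^*$. For $i\le2$, all examples of type $-$ are private. The number $P_i$ of private examples has mean $k_i/m$. Bob simulates the root and all nodes on paths from private examples, and Alice simulates the other nodes. Pass $i$ has three steps.

1. Alice sends the messages that her nodes pass to Bob's nodes. This takes at most $2M(1+\Delta P_i)$ bits.
2. Bob sends the broadcast and $a_i^*$. He also reveals all his entries outside $B_{i-1}$.
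3. If $i<p$, Alice sends $b_i^*$.

The entries revealed in earlier passes determine all examples of type $-$ that are not private. So Alice can recompute the entire history of her nodes. Bob's nodes were his in all earlier passes, so he knows their histories too. Given the transcript, the two tables are independent, and a message of one player does not change the conditional law of the other's table.

*Deficiency.* For a set $I$ of entries, let $\operatorname{def}(I)$ be their maximal possible entropy minus their entropy given the current value of the transcript. We use four standard facts.

- Deficiency is nonnegative and superadditive over disjoint sets.
- A message whose length is fixed by the transcript raises it by at most that length in expectation.
- If $I'\subseteq I$ is revealed, the expected new deficiency of $I\setminus I'$ is at most $\operatorname{def}(I)$.
- An entry in a set of deficiency at most $\delta^2$ is within total variation distance $\delta$ of uniform, by Pinsker's inequality.

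Put $\delta=1/(40p)$ and $s=\Delta(M+\log n)$, so that $m\ge4ps/\delta^3$. Let $\mathcal A_i$ be the event that $\operatorname{def}(A_i)\le\delta^2$ after step 2 of pass $i$. Let $\mathcal B_i$ be the event that $\operatorname{def}(B_i)\le\delta^2$ after step 3. For $i=0$ we refer to the start of the protocol, where both hold.

Let $Y=\operatorname{def}(A_{i-1})$ after step 1 of pass $i$. Counting the bits Alice has sent since step 2 of the previous pass gives

$$\mathbb E\big[Y\,1_{\mathcal A_{i-1}}\big]\le\delta^2+\lceil\log m\rceil+2M(1+\Delta k_i/m)\le4sk_i/m .$$

The $k_i$ candidates for $A_i$, one for each value of $a_i^*$, are disjoint subsets of $A_{i-1}$. The fraction of them with deficiency above $\delta^2$ is at most $Y/(\delta^2k_i)$. On $\mathcal B_{i-1}$, the value $a_i^*$ is $\delta$-close to uniform at this moment, and step 2 does not change the law of Alice's table. Therefore

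$$\Pr[\mathcal A_{i-1},\ \mathcal B_{i-1},\ \text{not }\mathcal A_i]\le\delta+\frac{4s}{\delta^2m}\le2\delta .$$

Next let $Y'=\operatorname{def}(B_{i-1})$ after step 2 of pass $i<p$. Apart from the revealed entries, Bob sends at most $2s$ bits per pass. The second and third facts give $\mathbb E\,Y'\le2ps$ by induction on $i$. The $m$ candidates for $B_i$ are disjoint subsets of $B_{i-1}$, and on $\mathcal A_i$ the value $b_i^*$ is $\delta$-close to uniform. Therefore

$$\Pr[\mathcal A_i,\ \text{not }\mathcal B_i]\le\delta+\frac{2ps}{\delta^2m}\le2\delta .$$

Summing these bounds, $\mathcal A_p$ holds with probability at least $9/10$.

*The error.* The final transcript determines the classifier $h$. On $\mathcal A_p$ it leaves $b_p^*$ within distance $\delta$ of uniform. Consider the points $(a_1^*,b_1^*,\dots,a_p^*,b)$ with $b\in[n^2]$. Type $-$ spreads a mass $\rho/n$ evenly over them, and type $+$ puts a mass $\rho/n$ on $\pi$.

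If $h$ is positive on at least $1/8$ of these points, its error is at least $(1/8-n^{-2})\rho/n\ge\rho/(10n)$. Otherwise it misclassifies $\pi$ with conditional probability at least $7/8-\delta$. The error is thus at least $\rho/(10n)$ with probability at least $1-1/10-1/8-\delta-1/n\ge1/2$. Averaging over the tables gives a fixed distribution. ∎

## 4 Resulting rates

We say that an error is *guaranteed* if it is achieved with probability at least $9/10$ for every kernel and every $d$-separable distribution. Bit protocols are considered on inputs of $O(\log n)$ bits. On such inputs the Leaky Cascade is a bit protocol with $O(\log n)$ bits per example held. It sends examples together with their counters, and it collects each block through a subtree.

**Theorem 7:** Consider trees with polylogarithmically many layers, and let $M\ge\log^{12}n$.

i) Fix $p$ and $d\ge16(p+1)^2$. The smallest error that kernel cascades can guarantee is $\rho_p(n,M)/n$, up to logarithmic factors. For polylogarithmic $M$ it is $n^{-p/(p+1)}$ up to such factors, and the same holds for bit protocols.

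ii) Let $d=\log^2n$ and $M=n^{o(1)}$. In both models, the number of passes needed to guarantee error $\tilde O(1/n)$ is $\Theta\big(\sqrt{\log n/\log M}\big)$. If $M$ exceeds every power of $\log n$, it is

$$(1+o(1))\sqrt{2\log n/\log M}.$$

Proof: i) For fixed $p$, changing $n$ or $m$ by logarithmic factors changes $\rho_p(n,m)$ only by such factors. Theorems 4 and 5 therefore match whenever Theorem 5 applies with some $\rho\ge1$. If it does not, $\rho_p(n,M)$ is polylogarithmic. In that case it suffices to note that a point of mass $1/n$ with a random label is unseen and misclassified with probability at least $1/8$. For polylogarithmic $M$, both $\rho_p(n,M)$ and the largest $\rho$ allowed in Theorem 6 equal $n^{1/(p+1)}$ up to logarithmic factors.

ii) In Theorems 4, 5 and 6 we have $\log m=\Theta(\log M)$. If $M$ exceeds every power of $\log n$, then $\log m=(1+o(1))\log M$. Theorem 4 gives error $\tilde O(1/n)$ as soon as $m^{T-3}\ge n$.

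Conversely, suppose that $m^{T+p-1}\le n^{1-\varepsilon}$ for a constant $\varepsilon>0$. Then $p=O(\sqrt{\log n})$, so $16(p+1)^2\le d$ for large $n$. Since $N_p(\rho,m)\le\rho^{\,p+1}m^T$, Theorems 5 and 6 both apply with

$$\rho=\big\lfloor(n^\varepsilon/2)^{1/(p+1)}\big\rfloor=2^{\Omega(\sqrt{\log n})},$$

which exceeds every power of $\log n$. As $T=p(p+1)/2$, the claims follow. ∎

| Number of passes | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Error at polylogarithmic capacity | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-3/4}$ | $n^{-4/5}$ | $n^{-5/6}$ | $n^{-6/7}$ |
| Capacity needed for error $\tilde O(1/n)$ | $n$ | $n^{1/2}$ | $n^{1/4}$ | $n^{1/7}$ | $n^{1/12}$ | $n^{1/18}$ |

**Table 1:** Optimal worst-case values under the assumptions of Theorem 7 i), up to logarithmic factors. The first row holds for kernel cascades and bit protocols. The second is for kernel cascades, and it continues as $n^{1/(T-3)}$.

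A single pass has optimal error about $1/\sqrt{nM}$ for $M\le n$, in both models. It is thus worth an SVM trained on the geometric mean of the block size and the whole training set. Further passes reduce the capacity needed for full accuracy very quickly, since its exponent falls like $2/p^2$.

These results have limits. The output is a combination of SVMs, not the global optimum of one quadratic program. The lower bounds concern worst-case separable distributions, and we have not optimized the dependence on $d$ or the logarithmic factors, which are large. For $p\ge2$ and polynomial $M$, Theorem 6 leaves open whether coded messages can improve on the Leaky Cascade. By comparison with (1), for fixed $p$ they can reduce the error by at most a factor $\tilde O(M^{3/2})$.
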